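# Explode, Collapse, Anchor: Limits of Normalization in Randomly Initialized Geometric Algebra Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In transformers over the projective, conformal and spacetime algebras, the usual equivariant substitutes for layer normalization leave some coefficients uncontrolled. We show that, at random initialization and large depth, the non-compact symmetry is itself an obstruction. Take any number of tokens and at least 13 channels. After each block, apply a fixed equivariant normalization that is continuous and piecewise smooth with invertible Jacobian. Then almost surely, outside a vanishing fraction of layers, the hidden state diverges or approaches a set of collapsed states. For arbitrary measurable equivariant normalizations in any position, we obtain growth rates when the output layers are Gaussian and their input features have full rank. In terms of an effective depth $\Lambda$, the dynamic range grows at least like $\sqrt\Lambda$ in the projective algebra, like $\Lambda$ in the conformal algebra, and exponentially in the spacetime algebra. The first two exponents are optimal. A normalization that also receives one input point, or one timelike input vector, bounds all normalized coefficients independently of weights and depth.

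## 1 INTRODUCTION

Deep networks run in finite precision, so their activations have to stay in range. Transformers ensure this with layer normalization (Ba et al., 2016), whose output is bounded whatever the weights and the depth. Dividing by a Euclidean norm also works in equivariant networks, provided that the group acts orthogonally.

The Geometric Algebra Transformer (GATr) of Brehmer et al. (2023) gives up orthogonality in order to represent absolute positions. De Haan et al. (2024) compared Euclidean, projective and conformal versions. In the last two, the invariant inner product does not measure the size of the coefficients. They considered three normalizations for the conformal model, obtained full control from none, and had to train it at higher precision. The Lorentz-equivariant GATr (Spinner et al., 2024) also has an indefinite inner product.

One may suspect that the right formula has not been found yet. A distant input must of course produce large coefficients. But a *fixed* input might still keep moderate and informative features at every depth.

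In this paper, we rule this out for broad classes of normalizations that see only the hidden state. Random weights push the state along its own symmetry orbit. An equivariant normalization cannot detect this motion, so it cannot undo it. On a non-compact orbit, the state therefore drifts away unless it first loses the features that let it move.

We prove two forms of this principle. Theorem 2 gives a dichotomy between explosion and collapse. It covers normalizations with piecewise invertible Jacobian that are applied once per block, and it assumes nothing about the hidden features. Theorem 3 covers every measurable equivariant normalization in every position. It gives rates, at the price of a rank condition on the features and Gaussian output layers. The rates separate the algebras. Finally, we show that access to an *anchor* taken from the input removes the obstruction.

## 2 GEOMETRIC ALGEBRAS

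**Geometric algebra** We follow the conventions of de Haan et al. (2024). In an algebra $A=\mathcal G(p,q,r)$, the grade projections are $\langle x\rangle_k$ and the inner product is $\langle x,y\rangle=\langle x\tilde y\rangle_0$. A unit vector $u$ acts by the reflection $u[x]=u\hat xu^{-1}$. A bivector $b$ generates the transformations $x\mapsto e^{sb}xe^{-sb}$, with derivative $bx-xb$.

We write $\|x\|$ for the Euclidean norm of the coefficients in the standard orthogonal blade basis. For arrays and matrices, $\|\cdot\|$ is the root of the sum of all squared coefficients. This norm is invariant under $\mathrm O(3)$, but not under translations or boosts.

**Four algebras** The group $G=\mathrm E(3)$ acts on the Euclidean algebra $\mathcal G(3,0,0)$ (EGA), the projective algebra $\mathcal G(3,0,1)$ (PGA) and the conformal algebra $\mathcal G(4,1,0)$ (CGA). In the CGA, $\infty=e_--e_+$ and $o=(e_-+e_+)/2$. The group $G=\mathrm{SO}^+(3,1)$ acts on the spacetime algebra $\mathcal G(3,1,0)$ (STA). Only the action on the EGA is bounded.

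**Points and translations** The *point part* $(w,p)\in\mathbb R\times\mathbb R^3$ of a multivector is defined by
$$\langle x\rangle_3=we_{123}+p_1e_{032}+p_2e_{013}+p_3e_{021}\quad\text{(PGA)},\qquad \langle x\rangle_1=wo+p+r\infty\quad\text{(CGA)}.$$
For $w\ne0$ it describes a point at $p/w$ with weight $w$. The translation $\tau_a$ sends it to $(w,p+wa)$. Translations along $a$ are generated by $e_0\wedge a$ or $\infty\wedge a$.

Let $\xi:A\to A$ be the generator of unit-speed translation along $e_1$. Set
$$d=1\ \text{ for the PGA},\qquad d=2\ \text{ for the CGA}.$$
Then $\xi^d\neq0$, and every product of $d+1$ translation generators vanishes. Indeed, in the PGA each generator inserts a factor $e_0$. In the CGA it raises the number of factors $\infty$ minus the number of factors $o$, which lies in $\{-1,0,1\}$.

## 3 NORMALIZED GEOMETRIC ALGEBRA TRANSFORMERS

### 3.1 Transformer blocks

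A hidden state $X\in\mathcal X=(A^T)^c$ has $T$ tokens and $c$ channels $x^1,\dots,x^c\in A^T$. The *pooled* channel $\bar x^j\in A$ is the average of $x^j$ over the tokens.

A linear layer mixes channels through the equivariant linear maps $A\to A$ and adds a scalar bias. A *block* $f_\theta$ applies
$$X\mapsto X+\mathrm{Att}(X),\qquad\text{then}\qquad X\mapsto X+\mathrm{MLP}(X).$$
The first branch is softmax attention with inner-product logits, followed by a linear layer. The second acts on each token by a linear layer, channel-wise geometric products, a linear layer, the gate $h\mapsto\mathrm{GELU}(\langle h\rangle_0)h$, and a linear layer. Hidden widths and the number of heads are arbitrary positive integers. We call the last linear layer of each branch its *output layer*.

The weights $\theta$ range over a Euclidean space $\Theta$. The block is equivariant, is analytic in $(\theta,X)$, and equals the identity when both output layers vanish.

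### 3.2 Existing normalization layers

De Haan et al. (2024) normalize the channels $x\in A^c$ of each token by
$$x\mapsto\frac{x}{\sqrt{q(x)+\epsilon}},\qquad q(x)=\frac1c\sum_{j,k}\bigl|\bigl\langle\langle x^j\rangle_k,\langle x^j\rangle_k\bigr\rangle\bigr|.\tag{1}$$
The absolute values are redundant in the EGA and PGA. They apply (1) to the input of each branch, which is called *pre-normalization*. In the EGA, bounded weights then give at most linear growth with depth. In the CGA, the worst case is very different.

**Proposition 1.** *Consider the pre-normalized CGA network with (1) and $0<\epsilon\le1$. Let the input be one token holding three distinct conformal points. There is a block with six product channels whose $L$-fold iterate has coefficients of size $2^{\Omega(2^L)}$.*

*Proof.* The points are null vectors $P_1,P_2,P_3$ spanning a space of signature $(2,1)$. Its bivectors form the Lie algebra $\mathfrak{so}(2,1)$. Their inner product is indefinite, so they have a basis $b_1,b_2,b_3$ of null bivectors. The elements $\langle P_iP_j\rangle_2$ with $i<j$ also form a basis. So do the half-commutators $\langle b_ib_j\rangle_2$.

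On the state $x^k=P_k+sb_k$ we have $q=0$, so (1) multiplies by $\epsilon^{-1/2}$. Fixed combinations of the six products therefore give $(1+s^2)b_k/\epsilon$. A scalar bias of $1$ makes the gate constant, and the output layer removes this constant and the scalar part. With the attention output set to zero, the block maps $s$ to $s+(1+s^2)/\epsilon$. From $s_0=0$ we get $s_L\ge3^{2^{L-2}}$ for $L\ge2$. ∎

### 3.3 General normalization layers

Proposition 1 exploits one formula and special weights. To go beyond both, we call any equivariant Borel map $N:\mathcal X\to\mathcal X$ a *normalization*. It may mix grades, channels and tokens.

We call $N$ *regular* if $\mathcal X$ is a finite union of closed sets, on each of which $N$ agrees with a smooth map that is defined on a neighbourhood and has invertible Jacobian. Regular normalizations are continuous.

For every $\epsilon>0$, the layer (1) is regular. Fixing the signs inside the absolute values turns $q$ into a quadratic form. The Jacobian determinant for one token is then $\epsilon(q+\epsilon)^{-1-c\dim A/2}>0$.

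## 4 THEORETICAL LIMITS

We study randomly initialized networks from two angles: whether the hidden state can remain bounded and informative, and how fast it must grow.

### 4.1 Explosion or collapse

Fix a normalization $N$ and an input $X_0$, and let
$$X_t=N\bigl(f_{\theta_t}(X_{t-1})\bigr).\tag{2}$$

In the PGA and CGA, a state is *spread* if two pooled channels have point parts with
$$w_jp_k-w_kp_j\ne0.$$
Two distinct points qualify, and so do a point and a nonzero direction. In the STA, a state is spread if the vector parts of two pooled channels span a plane of signature $(1,1)$, as two non-parallel massive momenta do. Spread states form an open set.

A state is *live* if some finite sequence of steps (2), possibly empty and with freely chosen weights, takes it to a spread state. Otherwise it is *collapsed*. From a collapsed state, no choice of later weights ever produces two distinct pooled points again. For continuous $N$, the live states form an open set.

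**Theorem 2.** *Let $A$ be the PGA, CGA or STA, let $T\ge1$ and $c\ge13$, and let $N$ be any regular normalization. Draw the $\theta_t$ independently from a distribution with an everywhere positive density. Then for every input and every compact set $K$ of live states,*
$$\frac1L\,\#\{t\le L:X_t\in K\}\longrightarrow0\qquad\text{almost surely}.$$
*Moreover, every stationary probability measure of (2) is supported on collapsed states.*

Thus, for any $R$ and $\delta>0$, all but a vanishing fraction of the hidden states have norm above $R$ or lie within $\delta$ of a collapsed state.

*Proof sketch.* A spread state determines a translation or boost. Commutators of attention and MLP updates apply this motion to the whole state, however many tokens there are. A maximal-rank argument then shows that random weights smear the state along this direction.

Suppose an ergodic stationary measure $\pi$ charged the spread states. The smearing gives states $X$ and $gX$ that are both typical for $\pi$. By equivariance, $gX$ is typical for $g_*\pi$, so $g_*\pi=\pi$. Poincaré recurrence then forces the $g$-orbit of $X$ to be bounded, a contradiction. The full proof is in Appendix A. ∎

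### 4.2 Growth rates

We now drop all regularity and allow normalizations in any position. Write a state as an $n\times c$ matrix, with $n=T\dim A$. A block ends by adding the result of a linear layer to a skip term. With Gaussian initialization of that layer, its output is
$$Y_t=B_t+H_tW_t,\qquad (B_t,H_t)=\Phi_t(Y_{t-1},\omega_t).\tag{3}$$
The matrix $W_t$ has independent standard Gaussian entries. The columns of $H_t$ are the hidden MLP features, with each basis linear map applied and the initialization scales included. The variable $\omega_t$ holds the other weights of the block. All $W_t$ and $\omega_t$ are independent, and $Y_0$ is fixed.

We assume only that each $\Phi_t$ is Borel and equivariant in its first argument. It absorbs attention, products, gates and all normalizations, and it may change with $t$.

Let $\sigma(H)$ be the square root of the smallest eigenvalue of $HH^\top$. Define
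$$\kappa_t^2=\inf_{g\in G}\frac{\|gB_t\|^2+c\|gH_t\|^2}{\sigma(gH_t)^2},\qquad \Lambda_L=\sum_{t\le L}\kappa_t^{-2},$$
with $\kappa_t=\infty$ if $H_t$ has rank below $n$. So $\kappa_t$ is the condition number of the layer in its most favourable frame. We call $\Lambda_L$ the *effective depth*. If a normalization keeps $\kappa_t$ bounded on a fixed fraction of the layers, then $\Lambda_L$ grows linearly in $L$.

A *readout* is any equivariant Borel function $h$ of $Y_L$. It takes values in tuples of multivectors for the PGA and CGA, and in vectors for the STA. Its *dynamic range* is
$$D(h)=\frac{\|h\|}{\|\xi^dh\|}\quad\text{(PGA, CGA)},\qquad D(h)=\frac{\|h\|}{\sqrt{-\langle h,h\rangle}}\quad\text{(STA)}.$$
We set $D=\infty$ if the denominator is not a positive real number. For a point, $D$ compares the coefficients with the weight. For a momentum, it compares them with the mass. Rescaling $h$ does not change it.

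**Theorem 3.** *There are constants $C,\alpha>0$, depending only on the algebra, such that every network (3) and every readout satisfy, for all $R\ge1$ and $\Lambda>0$,*
$$\Pr\bigl[D(h)\le R\ \text{ and }\ \Lambda_L\ge\Lambda\bigr]\le\begin{cases}C\,R/\sqrt\Lambda&\text{in the PGA},\\ C\sqrt{R/\Lambda}&\text{in the CGA},\\ C\,R\,e^{-\alpha\Lambda}&\text{in the STA}.\end{cases}$$

*Proof sketch.* Consider a bounded equivariant function of the state with values in a unitary representation. The Cramér–Rao inequality shows that each Gaussian layer shrinks its mean by an amount controlled by $\kappa_t^{-2}$. For translations, we apply this to the characteristic function of a position computed from $h$. For boosts, we use square-integrable functions on hyperbolic space, whose spectral gap gives exponential decay. The full proof is in Appendix B. ∎

Pre-normalization slows the drift, because a growing residual stream makes later updates relatively small. It does not stop it. In this case $B_t=Y_{t-1}+H_t'W_t'$, where $H_t'$ holds the attention features and $W'_t$ is the independent standard Gaussian weight matrix of the attention output layer.

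**Corollary 4.** *In a pre-normalized PGA or CGA network with any normalization, suppose that $\sup_t\mathbb E(\|H_t\|^2+\|H_t'\|^2)<\infty$. Then for every $\delta>0$,*
$$\frac1{\log L}\sum_{t\le L}\frac{\Pr[\sigma(H_t)\ge\delta]}{t}\longrightarrow0.$$

So features with bounded second moments lose rank in logarithmic average, however wide the MLP is.

The two polynomial rates cannot be improved within the class (3).

**Proposition 5.** *In the PGA or CGA, let $c\ge n$ and let $Y_0$ have rank $n$. There is a network (3) with $\Lambda_L=L/(cn)$ and $D(H_{L+1})=O(L^{d/2})$ in probability.*

This network centres the state, whitens it and translates it back. In the EGA, whitening alone is equivariant and keeps $H_tH_t^\top$ equal to the identity forever. On a logarithmic scale, the optimal dynamic range thus grows twice as fast in the CGA as in the PGA.

## 5 ANCHORED NORMALIZATION

Both theorems use that a block sees the input only through the preceding hidden state. We now hand every normalization a fixed *anchor* computed from the input.

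In the PGA and CGA, the anchor is a position $z$, such as the position of the token or the centre of the scene. In the STA, it is a future-pointing unit timelike vector $z$, such as the normalized total momentum. There, $\tau_z$ denotes the boost from rest to $z$. Define
$$\|x\|_z=\|\tau_z^{-1}x\|,\qquad N_z(x)=\frac{x}{\sqrt{\frac1c\sum_j\|x^j\|_z^2+\epsilon}}.$$

**Proposition 6.** *The map $(x,z)\mapsto N_z(x)$ is equivariant and satisfies $\|N_z(x)\|\le\sqrt c\,\|\tau_z\|_{\mathrm{op}}$ for all $x$. The anchored norm can be computed within the algebra:*
$$\|x\|_z^2=\langle x,x\rangle+\langle x\vee P,\,x\vee P\rangle\quad\text{(PGA)},\qquad \|x\|_z^2=\langle x,u[x]\rangle\quad\text{(CGA, STA)}.$$
*Here $\vee$ is the join and $P$ is the standard embedding of the point $z$. In the CGA $u=P+\infty/2$, and in the STA $u=z$.*

*Proof.* The element $\tau_{gz}^{-1}g\tau_z$ lies in $\mathrm O(3)$ and preserves $\|\cdot\|$. Hence $\|gx\|_{gz}=\|x\|_z$, which gives equivariance. The bound follows from $\sum_j\|N_z(x)^j\|_z^2\le c$.

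Both formulas are invariant under applying $\tau_z^{-1}$ to $x$ and $z$, so it suffices to check them at the origin or at rest. In the PGA, $e_{0J}\vee e_{123}=\pm e_J$ and $e_J\vee e_{123}=0$ for $J\subseteq\{1,2,3\}$. The second term therefore supplies exactly the squares that the first omits. In the other algebras, $u$ is the basis vector of negative square. Its reflection negates exactly the basis blades of negative norm. ∎

With bounded weights and bounded anchors, every pre-normalized branch is now bounded. The residual stream then grows at most linearly, as in an ordinary transformer.

Boundedness alone would be compatible with collapse. The next result shows that an anchor can prevent both outcomes of Theorem 2.

**Proposition 7.** *In the PGA or CGA, let the two output layers of each block be centred Gaussian, independent of each other and of all other weights. Suppose the first two pooled input channels describe distinct points with nonzero weights, and take the first as the anchor. For every $\eta>0$ there are an equivariant anchored normalization, smooth with invertible Jacobian, and a compact set $K$ of spread states such that (2) satisfies $\Pr[X_t\in K]\ge1-\eta$ for all large $t$.*

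The proof is in Appendix C.

## 6 RELATED WORK

**Normalization under non-compact symmetry** The problem studied here was described by de Haan et al. (2024). Zhang et al. (2026) note that their norm-based layers generally break Lorentz equivariance. Closest to our remedy, Favaro et al. (2026) stabilize locally canonicalized networks by rescaling with boost factors obtained from a canonicalization of the data. The norms in Proposition 6 are classical. One is the positive form of a Cartan involution, and the other builds on the ideal norm of projective geometric algebra (see Gunn, 2017). We are not aware of an earlier impossibility theorem for general equivariant normalizations.

**Signal propagation** Schoenholz et al. (2017) study depth limits of wide random networks, and Dong et al. (2021) prove rank collapse for pure attention. Daneshmand et al. (2020, 2021) treat finite-width networks as Markov chains and show that batch normalization prevents rank collapse in linear networks. Theorem 3 shows what keeping full rank costs under non-compact equivariance.

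**Probability and control** The mechanism is analogous to the absence of continuous symmetry breaking in low dimensions (Mermin and Wagner, 1966), with depth as the spatial direction. Our use of Cramér–Rao parallels their use of Bogoliubov's inequality. Exponential escape on non-amenable groups goes back to Kesten (1959) and Furstenberg (1963). The maximal-rank argument adapts Krener (1974). See Jakubczyk and Sontag (1990) for discrete time, and Meyn and Tweedie (1993) for the connection with Markov chains.

## 7 CONCLUSION

In the settings studied here, a better formula in the hidden state cannot keep a deep random network both bounded and non-degenerate. The choice of algebra determines the rate of the drift, and an anchor from the input restores control of the coefficients. Table 1 summarizes the comparison.

| | EGA | PGA | CGA | STA |
|---|---|---|---|---|
| Bounded group action | yes | no | no | no |
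| Forced growth of the dynamic range | none | $\sqrt\Lambda$ | $\Lambda$ | $e^{\alpha\Lambda}$ |
| Matching construction | whitening | yes | yes | not given |
| Anchor | not needed | point | point | timelike vector |

*Table 1: The algebras compared in the model (3), at effective depth $\Lambda$.*

Our negative theorems concern initialization and large depth. They do not establish the cause of the instabilities observed when training networks of ordinary depth, and we report no experiments. Theorem 2 requires one regular normalization per block. Theorem 3 allows any placement, but it is informative only when $H_t$ has at least $T\dim A$ columns, and its effective depth is at most $L/(cT\dim A)$. Whether the dichotomy holds for narrow pre-normalized networks remains open.

## References

- J. L. Ba, J. R. Kiros, and G. E. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- J. Brehmer, P. de Haan, S. Behrends, and T. Cohen. Geometric Algebra Transformer. *NeurIPS*, 2023.
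- H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, and A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.
- H. Daneshmand, A. Joudaki, and F. Bach. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.
- P. de Haan, T. Cohen, and J. Brehmer. Euclidean, projective, conformal: Choosing a geometric algebra for equivariant transformers. *AISTATS*, 2024. arXiv:2311.04744.
- Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.
- L. Favaro, T. Plehn, H. Qu, and J. Spinner. Virtues and vices of equivariant transformers. arXiv:2608.02735, 2026.
- H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108, 1963.
- C. Gunn. Geometric algebras for Euclidean geometry. *Adv. Appl. Clifford Algebras*, 27, 2017.
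- B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM J. Control Optim.*, 28, 1990.
- H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 92, 1959.
- Y. Kifer. *Ergodic Theory of Random Transformations*. Birkhäuser, 1986.
- A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 1974.
- N. D. Mermin and H. Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.*, 17, 1966.
- S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
- S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.
- J. Spinner, V. Bresó, P. de Haan, T. Plehn, J. Thaler, and J. Brehmer. Lorentz-equivariant geometric algebra transformers for high-energy physics. *NeurIPS*, 2024.
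- J. Zhang, C.-F. Su, Y.-J. Huang, and M.-T. Sun. Sphere retraction normalizations. arXiv:2608.02668, 2026.

# APPENDIX

## A EXPLOSION OR COLLAPSE

Throughout this appendix we assume the hypotheses of Theorem 2. A *branch field* is a vector field on $\mathcal X$ of the form $\mathrm{Att}$ or $\mathrm{MLP}$, for some choice of weights.

### A.1 Branches generate symmetry motions

**Lemma 8.** *Let $\mathcal M\subseteq\mathcal X$ be an embedded submanifold to which all branch fields are tangent, and let $X\in\mathcal M$. Let $b\in A$ be obtained from the pooled channels of $X$ by sums, equivariant linear maps and geometric products. Then $bX-Xb$, formed entrywise, is tangent to $\mathcal M$ at $X$.*

*Proof.* Let $\mathfrak L$ be the space of smooth vector fields tangent to $\mathcal M$. It is closed under Lie brackets and under differentiation with respect to a parameter. Write $v\,\partial_j$ for the field with value $v$ in channel $j$ and zero elsewhere. A value in $A$ is repeated over the tokens. Below, $\phi$ is any equivariant linear map.

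With zero queries, attention is uniform. Hence $\phi(\bar x^k)\partial_j\in\mathfrak L$.

Let $Q$ be a token-wise product of two outputs of a linear layer. The MLP can feed $1+sQ$ into the gate. The derivative at $s=0$ is
$$\mathrm{GELU}(1)\,Q+\mathrm{GELU}'(1)\langle Q\rangle_0.$$
Both constants are positive, so the output layer can rescale the grades and then apply $\phi$. Hence $\phi(Q)\partial_j\in\mathfrak L$. One factor of $Q$ may be the constant $1$.

The span of these two families is unchanged by a change of basis of the channels, and so is the claim. Each grade has dimension at most $10\le c-3$. After a generic change of basis, we may therefore assume that in each grade, any $c-3$ pooled channels of $X$ span the same space as all $c$ of them.

Fix a channel $l$ and a set $J$ of three channels containing it. By the previous paragraph, $b$ is the value at $X$ of an expression in the pooled channels outside $J$.

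We claim that $E\,\partial_j\in\mathfrak L$ for every such expression $E$ and every $j\in J$. For a single pooled channel this was shown above, and sums are immediate. Write $J=\{i,j,k\}$. Since the expressions do not depend on channels in $J$,
$$[E\,\partial_i,\ \phi(x^i)\partial_j]=\phi(E)\,\partial_j,\qquad \bigl[E'\partial_k,\ [E\,\partial_i,\ x^ix^k\partial_j]\bigr]=EE'\,\partial_j.$$
The claim follows by induction on the expression.

Finally, for $j\in J\setminus\{l\}$,
$$[E\,\partial_j,\ (x^jx^l-x^lx^j)\partial_l]=(Ex^l-x^lE)\,\partial_l.$$
Evaluating at $X$ shows that $(bx^l-x^lb)\partial_l$ is tangent there. Now sum over $l$. ∎

### A.2 Random weights fill a manifold

Fix $X_0$, and let $\Psi_m:\Theta^m\to\mathcal X$ be the continuous map from the first $m$ weight vectors to $X_m$.

**Lemma 9.** *Suppose the chain almost surely visits an open set $O$ infinitely often. Then there are $m$, a nonempty open set $\Omega\subseteq\Theta^m$ and an embedded submanifold $\mathcal M\subseteq O$ such that $\Psi_m:\Omega\to\mathcal M$ is a surjective submersion and all branch fields are tangent to $\mathcal M$.*

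*Proof.* Call a nonempty open subset of some $\Theta^m$ a *chart of rank $r$* if $\Psi_m$ is smooth on it with constant rank $r$. The case $m=0$ gives a chart of rank zero. We make two observations.

(a) *If a smooth map $\Psi$ from an open set into $\mathcal X$ has rank at least $r$ somewhere, then $N\circ\Psi$ is smooth with constant rank at least $r$ on a nonempty open subset.*

Restrict first to the open set where $\Psi$ has rank at least $r$. It is covered by the finitely many closed preimages of the pieces of $N$, so one of these has interior. There, $N\circ\Psi$ is smooth and has the same rank as $\Psi$. Restrict again to where this rank is largest.

(b) *If $\Omega$ is a chart of rank $r$, then every nonempty open subset of $\Omega\times\Theta^k$ contains a chart of rank at least $r$.*

By induction on product neighbourhoods, it suffices to treat $k=1$. For any $X$, the function $\theta\mapsto\det D_Xf_\theta(X)$ is analytic and equals $1$ when the output layers vanish. It is therefore nonzero on a dense set. So $(\eta,\theta)\mapsto f_\theta(\Psi_m(\eta))$ has rank at least $r$ somewhere in the given open set, and (a) applies.

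Now let $r$ be the largest rank of any chart, and let $\Omega_0\subseteq\Theta^{m_0}$ attain it. This chart has positive probability. Since $O$ is almost surely visited infinitely often, the open set
$$(\Omega_0\times\Theta^k)\cap\Psi_{m_0+k}^{-1}(O)$$
is nonempty for some $k$. By (b), it contains a chart $\Omega$ of rank $r$. Put $m=m_0+k$. After shrinking $\Omega$, the constant rank theorem makes $\Psi_m$ a submersion onto an embedded $r$-dimensional manifold $\mathcal M\subseteq O$.

Suppose a branch field $V$ is not tangent to $\mathcal M$ at $X=\Psi_m(\eta)$. Let $\theta_0$ have the inner weights of $V$ and zero output layers. Consider the derivative of $(\eta,\theta)\mapsto f_\theta(\Psi_m(\eta))$ at $(\eta,\theta_0)$. Its image contains $T_X\mathcal M$, because $f_{\theta_0}$ is the identity. It also contains $V(X)$, obtained by varying the output layer. Its rank thus exceeds $r$, and (a) contradicts the choice of $r$. ∎

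### A.3 Proof of Theorem 2

Let $\mu_L=L^{-1}\sum_{t\le L}\delta_{X_t}$. We use two standard facts about Markov chains on a Euclidean space (Kifer, 1986). Every stationary probability measure is a mixture of ergodic ones. If $\pi$ is ergodic, then from $\pi$-almost every initial state, $\mu_L$ converges weakly to $\pi$ almost surely.

We also need that the support of a stationary measure $\pi$ is preserved by every step $N\circ f_\theta$. To see this, take $X$ in the support and a neighbourhood $U$ of $N(f_\theta(X))$. A neighbourhood of $(X,\theta)$ is mapped into $U$ and has positive probability. Stationarity gives $\pi(U)>0$.

**Step 1: a spread state determines an unbounded motion.** Fix two channels $j,k$, and let $O$ be the open set on which they witness that the state is spread. Let $a,a'$ be the trivector parts of $\bar x^j,\bar x^k$ in the PGA, and their vector parts otherwise. Define
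$$b(X)=\begin{cases}\langle aa'\rangle_2=-e_0\wedge(w_jp_k-w_kp_j)&\text{(PGA)},\\ \infty\wedge(w_ja'-w_ka)=\infty\wedge(w_jp_k-w_kp_j)&\text{(CGA)},\\ a\wedge a'&\text{(STA)}.\end{cases}$$
In the CGA, $w_j=-\langle\infty a\rangle_0$. So in each case $b$ is equivariant and of the form allowed in Lemma 8.

Let $g_s^X\in G$ be conjugation by $e^{sb(X)}$. For $X\in O$, the orbit $\{g_s^XX:s\in\mathbb R\}$ is unbounded. In the PGA and CGA, $g_s^X$ translates along a nonzero vector, and one of $w_j,w_k$ is nonzero. In the STA, it boosts a plane containing the nonzero vector $a$.

Since $g_s^X$ fixes $b(X)$, the curve $s\mapsto g_s^XX$ is the flow of the smooth field $Z(X)=b(X)X-Xb(X)$.

**Step 2: no stationary measure charges $O$.** Otherwise some ergodic $\pi$ does. Let $S$ be the Borel set of states from which $\mu_L\to\pi$ almost surely. Choose $X_0\in S\cap\operatorname{supp}\pi$. The chain almost surely visits $O$ infinitely often, so Lemma 9 gives a submersion $\Psi_m:\Omega\to\mathcal M\subseteq O$. We have $\mathcal M\subseteq\operatorname{supp}\pi$.

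By the Markov property, $X_m\in S$ almost surely. The weights have a positive density, and a surjective submersion pulls back sets of positive volume to sets of positive volume. Hence $S$ has full volume in $\mathcal M$.

By Lemma 8, $Z$ is tangent to $\mathcal M$. For a small $s\ne0$, its time-$s$ flow is a diffeomorphism between nonempty open subsets of $\mathcal M$. There is therefore an $X\in\mathcal M$ such that both $X$ and $gX$ lie in $S$, where $g=g_s^X$.

With the same weights, the trajectory from $gX$ is $g$ applied to the trajectory from $X$. Its empirical measures thus converge both to $\pi$ and to $g_*\pi$. We conclude that $g_*\pi=\pi$.

By Poincaré recurrence, $\pi$-almost every state is recurrent for the linear map $g$. By the Jordan form, a recurrent vector is a sum of complex eigenvectors with eigenvalues of modulus one. The vectors with bounded two-sided $g$-orbit therefore form a linear subspace of full measure. This subspace is closed, so it contains $\operatorname{supp}\pi$, and in particular $X$. Then the whole orbit $\{g_{s'}^XX:s'\in\mathbb R\}$ is bounded, contradicting Step 1.

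The support of a stationary measure consequently avoids the open set of spread states. Since the support is preserved by every step, it contains only collapsed states.

**Step 3: time averages.** Start from any input, and let $\mathcal P$ be the transition operator. It preserves bounded continuous functions. For continuous $\varphi$ of compact support, the strong law for bounded martingale differences gives
$$\mu_L(\varphi)-\mu_L(\mathcal P\varphi)\to0\qquad\text{almost surely}.$$
By separability, this holds for all such $\varphi$ simultaneously.

Let $\mu$ be any vague subsequential limit of $\mu_L$. For $\varphi\ge0$, along that subsequence,
$$\mu(\mathcal P\varphi)\le\liminf\mu_L(\mathcal P\varphi)=\mu(\varphi).$$
So $\mu\mathcal P\le\mu$. The two measures have the same finite mass and are therefore equal. Hence $\mu$ is zero or a multiple of a stationary probability measure, and Step 2 gives $\mu(K)=0$. Since $K$ is compact and this holds for every limit point, $\mu_L(K)\to0$. ∎

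## B GROWTH RATES

### B.1 Decay of equivariant observables

We use two unitary representations $\rho$ of subgroups $\Gamma\subseteq G$. Each comes with generators $\xi_i$ and a number $\lambda\in[0,1]$ such that
$$\sum_i\|d\rho(\xi_i)v\|^2\ge\lambda\|v\|^2\tag{4}$$
whenever the derivatives exist.

**Translations** Take $\Gamma=\{e^{a\xi}:a\in\mathbb R\}$, acting on $\mathbb C$ by $e^{\mathrm ika}$ with $|k|\le1$. Then (4) holds with $\lambda=k^2$.

**Boosts** Take $\Gamma=G$, acting on real $L^2(\mathbb H^3)$. Use coordinates $x\in\mathbb R^3$ on the unit hyperboloid, with $x_0=\sqrt{1+|x|^2}$. Up to sign, the three boost generators are the skew-adjoint operators $K_i=x_0\partial/\partial x_i$. Let $M_i$ be multiplication by $x_i/x_0$. Then $[K_i,M_i]=1-x_i^2/x_0^2$ is bounded, and the sum of these commutators is at least $2$. Since $\sum_iM_i^2\le1$,
$$2\|v\|^2\le-2\sum_i(K_iv,M_iv)\le2\Bigl(\sum_i\|K_iv\|^2\Bigr)^{1/2}\|v\|.$$
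So (4) holds with $\lambda=1$.

**Lemma 10.** *Let $F$ be Borel, with $\|F\|\le1$ and $F(gY)=\rho(g)F(Y)$ for $g\in\Gamma$. For a constant $\alpha>0$ depending only on the algebra,*
$$\bigl\|\mathbb E\bigl[F(Y_L)\,\mathbf 1_{\Lambda_L\ge\Lambda}\bigr]\bigr\|\le e^{-\alpha\lambda\Lambda}.$$

*Proof.* Consider first one layer $Y=B+HW$, with $B$ and $H$ fixed and $\Sigma=HH^\top$ invertible. The columns of $Y$ are independent Gaussians with covariance $\Sigma$.

The densities of $e^{s\xi_i}Y$ are differentiable in $s$ as elements of $L^1$. Let $S_i$ be their logarithmic derivative at $s=0$, and put $R_i=\Sigma^{-1/2}\xi_i\Sigma^{1/2}$. Then $\mathbb ES_i=0$, and the Fisher information of this Gaussian family is
$$\mathbb ES_i^2=\|\Sigma^{-1/2}\xi_iB\|^2+\frac c2\|R_i+R_i^\top\|^2\le2\|\xi_i\|_{\mathrm{op}}^2\,\frac{\|B\|^2+c\|H\|^2}{\sigma(H)^2}.$$

Let $v=\mathbb EF(Y)$. Differentiating $\rho(e^{s\xi_i})v=\mathbb EF(e^{s\xi_i}Y)$ gives
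$$d\rho(\xi_i)v=\mathbb E[(F(Y)-v)S_i].$$
By Cauchy–Schwarz, its squared norm is at most $(1-\|v\|^2)\,\mathbb ES_i^2$. Put $C_0=1+2\sum_i\|\xi_i\|_{\mathrm{op}}^2$, which does not depend on $T$. Then (4) yields
$$\lambda\|v\|^2\le C_0\,(1-\|v\|^2)\,\frac{\|B\|^2+c\|H\|^2}{\sigma(H)^2}.$$

We may replace $(B,H)$ by $(gB,gH)$ in the last ratio, for any $g\in G$. In the boost case, $\mathbb EF(gY)=\rho(g)v$ has the same norm as $v$. In the translation case, $\mathrm O(3)$ does not change the ratio, so we may take $g$ to be a translation. It commutes with $\Gamma$, and we apply the inequality to $F\circ g^{-1}$ and $gY$.

Taking the infimum replaces the ratio by $\kappa^2\ge1$. Using $\log(1+x)\ge x/2$ on $[0,1]$ and $\alpha=1/(4C_0)$, we get
$$\|v\|\le\Bigl(1+\frac{\lambda}{C_0\kappa^2}\Bigr)^{-1/2}\le e^{-\alpha\lambda/\kappa^2}.\tag{5}$$
This also holds trivially when $\kappa=\infty$.

For the whole network and $\ell\in\mathbb R$, define
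$$F_t(Y,\ell)=\mathbb E\Bigl[F(Y_L)\,\mathbf 1\Bigl\{\sum_{t<s\le L}\kappa_s^{-2}\ge\ell\Bigr\}\Bigr],$$
where the network is started at layer $t$ from $Y$. This function is $\Gamma$-equivariant in $Y$, because the $\kappa_s$ are invariant.

We show $\|F_t(Y,\ell)\|\le e^{-\alpha\lambda\ell}$ by backward induction. For $t=L$, the indicator vanishes unless $\ell\le0$. For the inductive step, write
$$F_{t-1}(Y,\ell)=\mathbb E_{\omega_t}\mathbb E_{W_t}\,F_t\bigl(B_t+H_tW_t,\ \ell-\kappa_t^{-2}\bigr).$$
By (5) and the inductive bound, the inner expectation has norm at most
$$e^{-\alpha\lambda\kappa_t^{-2}}\,e^{-\alpha\lambda(\ell-\kappa_t^{-2})}=e^{-\alpha\lambda\ell}.$$
The case $t=0$, $\ell=\Lambda$ is the claim. ∎

### B.2 Proof of Theorem 3

**PGA and CGA** Let $\gamma$ be a real Borel function on a $\Gamma$-invariant Borel set $U$ of states, with $\gamma(e^{a\xi}Y)=\gamma(Y)+a$. For $r\ge1$, the function
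$$r\int_{-1/r}^{1/r}(1-r|k|)\,e^{\mathrm ik\gamma}\,dk=\Bigl(\frac{\sin(\gamma/2r)}{\gamma/2r}\Bigr)^2$$
is nonnegative, and is at least $1/2$ when $|\gamma|\le r$. Applying Lemma 10 to $F=e^{\mathrm ik\gamma}\mathbf 1_U$ gives
$$\Pr\bigl[Y_L\in U,\ |\gamma|\le r,\ \Lambda_L\ge\Lambda\bigr]\le2r\int_{\mathbb R}e^{-\alpha k^2\Lambda}dk\le\frac{C_1r}{\sqrt\Lambda}.\tag{6}$$

Take $U=\{\xi^dh\ne0\}$. On $U$, with a dot denoting the Euclidean product of coefficients, factor the polynomial
$$\frac{(e^{a\xi}h)\cdot(\xi^dh)}{\|\xi^dh\|^2}=\frac1{d!}\prod_{j=1}^d(a+\zeta_j).$$
Let $\gamma_1\le\dots\le\gamma_d$ be the real parts of the $\zeta_j$. Translating the state by $a'$ along $e_1$ leaves $\xi^dh$ unchanged and adds $a'$ to every $\gamma_j$. So (6) applies to each of them.

At $a=0$, Cauchy–Schwarz gives $\prod_j|\zeta_j|\le d!\,D(h)$. Hence $D(h)\le R$ implies $|\gamma_j|\le(d!R)^{1/d}$ for some $j$. A union bound yields $CR^{1/d}/\sqrt\Lambda$, which is the claim for $d=1,2$.

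**STA** A timelike readout determines a point of $\mathbb H^3$. Let $F$ be the indicator of the unit ball around it, scaled to have $L^2$ norm one. Let $F=0$ if the readout is not timelike.

If the point is at distance $r$ from the origin, then $D(h)^2=\cosh2r$. So when $D(h)\le R$, the unit ball lies within distance $1+\log2R$ of the origin. The indicator $\chi$ of this larger ball has norm at most $C_2R$, because a hyperbolic ball of radius $r$ has volume $O(e^{2r})$.

The pairing $(F,\chi)$ is always nonnegative, and equals a positive absolute constant when $D(h)\le R$. Pairing the bound of Lemma 10 with $\chi$ gives $CRe^{-\alpha\Lambda}$. ∎

### B.3 Proof of Corollary 4

The residual updates are orthogonal martingale increments with bounded second moments, so $\mathbb E\|B_t\|^2=O(t)$. Fix $M\ge\max(1,\delta)$ and let
$$E_t=\{\sigma(H_t)\ge\delta,\ \|H_t\|\le M,\ \|B_t\|^2\le Mt\},\qquad S_t=\sum_{s\le t}\frac{\mathbf 1_{E_s}}s.$$
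On $E_t$ we have $\kappa_t^{-2}\ge\beta/t$, where $\beta=\delta^2/(M+cM^2)$. Thus $\Lambda_t\ge\beta S_t$.

On $E_t$ we also have $\|\xi^dH_t\|\ge\delta\|\xi^d\|\ge\delta$, so $D(H_t)\le M/\delta$. Conditionally on $\omega_t$, the matrix $H_t$ is a readout of $Y_{t-1}$. Theorem 3 therefore gives, for every $k>0$,
$$\Pr[E_t,\ S_{t-1}\ge k]\le C'/\sqrt k,$$
with $C'$ independent of $t$ and $k$.

The terms with $S_{t-1}<k$ contribute at most $k+1$ to $S_L$. Hence
$$\mathbb ES_L\le k+1+C'(1+\log L)/\sqrt k.$$
Letting first $L$ and then $k$ tend to infinity shows that $\mathbb ES_L/\log L\to0$.

Finally, Markov's inequality gives $\Pr[\sigma(H_t)\ge\delta]\le\Pr[E_t]+O(1/M)$ uniformly in $t$. Let $M\to\infty$. ∎

### B.4 Proof of Proposition 5

For $Y$ of rank $n$, let $(w_i,p_i)$ run over the point parts of its $cT$ entries. The weights are not all zero. Define
$$\gamma(Y)=\frac{\sum_iw_ip_i}{\sum_iw_i^2},\qquad Z=\tau_{\gamma(Y)}^{-1}Y,\qquad H(Y)=\tau_{\gamma(Y)}(ZZ^\top)^{-1/2}Z.$$
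Set $H(Y)=0$ for lower rank. The centre $\gamma$ transforms as a position, and $\mathrm O(3)$ acts orthogonally, so $H$ is equivariant.

Take $B_t=0$ and $H_t=H(Y_{t-1})$. In the centred frame, $H_t$ has orthonormal rows. So $\kappa_t^2=cn$, its smallest possible value, and
$$Y_t=\tau_{\gamma(Y_{t-1})}\Xi_t$$
for independent standard Gaussian matrices $\Xi_t$. These have rank $n$ almost surely.

It follows that $\gamma(Y_t)=\gamma(Y_{t-1})+\gamma(\Xi_t)$. Given the weights $w_i$ of $\Xi_t$, the increment is a centred Gaussian with covariance $I/\sum_iw_i^2$. Its second moment is finite because $cT\ge3$. Hence $|\gamma(Y_L)|=O(\sqrt L)$ in probability.

Finally, $\|H_{L+1}\|=\|\tau_{\gamma(Y_L)}\|=O\bigl((1+|\gamma(Y_L)|)^d\bigr)$, while $\|\xi^dH_{L+1}\|=\|\xi^d\|$ is constant. ∎

## C AN ANCHOR PREVENTS BOTH OUTCOMES

*Proof of Proposition 7.* We construct an $\mathrm O(3)$-equivariant map $N^0$ and set $N(X;z)=\tau_zN^0(\tau_z^{-1}X)$. As in Proposition 6, this is jointly equivariant, so we may assume $z=0$. The pooled point parts of the input then satisfy $w_1\ne0$ and $p_2\ne0$.

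Decompose the state $\mathrm O(3)$-equivariantly as $(w_1,p_2,X')$, where $X'$ contains $w_2$ and $p_1$ among its coordinates. Choose an invariant Euclidean norm with $|X'|^2\ge w_2^2+|p_1|^2$. Let $N^0$ apply
$$v\mapsto\frac v{\sqrt{|v|^2+\epsilon}}$$
to each of the three parts separately. This map is smooth and has invertible Jacobian.

Every centred real Gaussian $\zeta$ satisfies
$$\mathbb E|1+\zeta|^{-1/2}\le3\sqrt2.\tag{7}$$
This is clear for zero variance. Otherwise the density is at most $1$ on $[-3/2,-1/2]$, so this interval contributes at most $2\sqrt2$. Its complement contributes at most $\sqrt2$.

Let $v$ be $w_1$ or $p_2$. Conditionally on everything before its output layer, each branch adds a centred Gaussian to $v$. Projecting onto the direction of $v$ and using (7), we see that the two branches multiply $\mathbb E|v|^{-1/2}$ by at most $18$. The normalization then replaces $|v|^{-1/2}$ by
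$$(1+\epsilon/|v|^2)^{1/4}\le1+\epsilon^{1/4}|v|^{-1/2}.$$
So the value $m_t$ of $\mathbb E|v|^{-1/2}$ at layer $t$ satisfies
$$m_t\le1+18\,\epsilon^{1/4}m_{t-1},\qquad m_0<\infty.$$
For small $\epsilon$, this gives $\limsup_t m_t\le(1-18\epsilon^{1/4})^{-1}$, which tends to $1$ as $\epsilon\to0$.

After normalization $|v|\le1$, so Markov's inequality applies to $|v|^{-1/2}-1$. For sufficiently small $\epsilon$ and all large $t$, the state therefore lies with probability at least $1-\eta$ in the compact set
$$K=\bigl\{\tfrac34\le|w_1|\le1,\quad \tfrac34\le|p_2|\le1,\quad |X'|\le1\bigr\}.$$
On this set, $|w_1p_2-w_2p_1|\ge\frac9{16}-\frac12>0$. Every state in $K$ is spread. ∎
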